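# A Square-Root Law for Nearest Neighbor Classification by Vector Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector segmentation cuts a feature vector into pieces, runs a nearest neighbor search in each piece and lets the pieces vote. Gripon, Hacene, Löwe and Vermet proposed a noise model in which it beats both the Euclidean rule and the coordinatewise vote. We determine how large the gain over the coordinatewise vote can be, over all models made of two base vectors and independent noise. Let $e_i$ be the nearest neighbor error on coordinate $i$ alone, with one example per class. With $n$ examples per class, every partition and every way of combining the votes has an error $e$ satisfying $4e(1-e)\ge\prod_i(2e_i)^{C_n}$, where $C_n$ depends only on $n$. No moment, smoothness or symmetry assumption is needed. Consequently, segmentation reduces the required dimension at most quadratically. We show that the bound is attained, up to constants, by segments of length two, with a dense signal and bounded i.i.d. noise.

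## 1. Introduction

Gripon, Hacene, Löwe and Vermet [1] classify a vector of $\mathbb R^d$ by a majority vote of nearest neighbor rules on $c$ disjoint segments. On features from deep networks they find that intermediate values of $c$ work best. They explain this with a model in which two base vectors differ in every $l$-th coordinate and the noise consists of rare, large outliers. Outliers can harm the Euclidean rule ($c=1$) by any margin. The possible gain over the coordinatewise vote ($c=d$) is less clear. In their model segmentation succeeds in dimension $l$, whereas the coordinatewise vote needs dimension about $l^2$ (see Remark 3.10, which corrects a hypothesis in [1]). Other noise laws might conceivably give a far larger gap.

Voting over subsets of features goes back at least to Ho [2] and Bay [3]. Robust componentwise classifiers are analyzed in [4, 5]. Bleakley and Ramdas [6] recently studied the nearest neighbor rule with one example per class. They show that it beats chance for Gaussian shifts, but not for every pair of laws on the line. We know of no earlier bound on the gain from segmentation that holds for arbitrary noise.

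This paper addresses three questions:

- Do the accuracies of the single coordinates limit the accuracy of every segmentation?
- How much dimension can segmentation save over the coordinatewise vote?
- Does the largest gain require a sparse signal or outliers?

Call $1-2e$ the *advantage* of a rule with error $e$, and let $A$ be the sum of the advantages of the single coordinates. For a fixed dictionary size, we prove that every segmentation has advantage $O(\sqrt A)$. Hence what segmentation does with constant advantage in dimension $d$, a thresholded coordinatewise vote does in dimension $O(d^2)$. The quadratic gap in the model of [1] is therefore the largest possible. We then attain the bound $\sqrt A$, and with it the quadratic gap, without sparsity or outliers.

The bound does not come from an overlap of the two classes, whose supports may be disjoint. It comes from an estimate for the probability of a near tie between two distances. One step of that estimate uses the Fourier and Hölder argument of Ball and Nazarov, as presented by Rudelson and Vershynin [7], together with their separation of the case of one dominant coefficient. They measure spread by the largest mass of a short interval, which here would give a cube root instead of a square root. Related inequalities for two linear forms with fixed coefficients appear in [8].

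Section 2 sets up the model. Section 3 contains the lower bound, the comparison with the coordinatewise vote and the matching example. Section 4 concludes.

## 2. Classification from segment reports

Let $\xi\in\mathbb R^d$ have independent coordinates with arbitrary laws $\mu_1,\dots,\mu_d$. Words of class 1 are distributed as $\xi$, and words of class 2 as $m+\xi$. After reflecting coordinates we may assume that all $m_i\ge0$. We are given a dictionary of $n$ words from each class and a test word, all independent. The class of the test word is uniform.

Fix a partition of $\{1,\dots,d\}$ into $c$ segments of any sizes. It may depend on $m$ and the $\mu_i$, but not on the data. In each segment, sort the $2n$ dictionary words by Euclidean distance to the test word. One fair coin per segment decides which class comes first among equal distances. The resulting sequence of $2n$ class labels is the *report* of the segment. Given the class of the test word, the reports are independent. Their joint law is unchanged if different segments use different dictionary words, as in [1].

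A *segmentation rule* is any function of the reports, possibly randomized. This includes the majority of the first labels, which is the rule of [1]. It also includes pooled $k$-nearest neighbor votes and weighted votes. We write $e$ for the error probability, averaged over the dictionary and both classes, and $\delta=1-2e$ for the advantage.

Let $e_i$ be the error of the nearest neighbor rule on coordinate $i$ with one word per class. Put
$$a_i=1-2e_i,\qquad A_B=\sum_{i\in B}a_i,\qquad A=\sum_{i=1}^d a_i .$$
The letters $C,\kappa$ denote positive absolute constants, and $C_n,\kappa_n$ denote positive constants depending only on $n$. Their values may change from line to line.

Take independent copies $\xi,\xi',\xi''$ of the noise and set
$$u=\xi''-\xi',\qquad v=2\xi-\xi'-\xi''.$$
For the dictionary words $x=\xi'$ and $y=m+\xi''$,
$$\|z-x\|^2-\|z-y\|^2=\begin{cases}\langle m+u,\,v-m\rangle&\text{if } z=\xi,\\ \langle m+u,\,v+m\rangle&\text{if } z=m+\xi.\end{cases}\tag{1}$$
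Exchanging $\xi'$ and $\xi''$ shows that $(u,v)$ and $(-u,v)$ have the same law. If every $\mu_i$ is symmetric, then $(u,-v)$ has this law too. In that case, for $n=1$, a segment votes correctly with the same probability under both classes.

## 3. Situations where the gain is limited or largest

### 3.1. When no segmentation can help

We begin with a single coordinate. If $m_i=0$, then $a_i=0$. If $m_i>0$, divide the line into the cells $I_k=[km_i/2,(k+1)m_i/2)$, $k\in\mathbb Z$, and put $p_k=\mu_i(I_k)$. Let
$$h(t)=\tfrac12\big(\operatorname{sgn}(m_i+t)+\operatorname{sgn}(m_i-t)\big).$$
This function equals $1$ for $|t|<m_i$, $\frac12$ for $|t|=m_i$, and $0$ otherwise. Let $\varphi_i$ be the characteristic function of $\mu_i$.

**Proposition 3.1.** *If $m_i>0$, then*
$$a_i=\mathbb E\,h(u_i)h(v_i)\ \ge\ \sum_kp_k^3\ >0.\tag{2}$$
*Moreover, for all $t\in\mathbb R$ and $s\ge1$,*
$$\mathbb P(|u_i-t|\le sm_i)\le7s\sqrt{a_i},\qquad m_i\int_{-1/m_i}^{1/m_i}|\varphi_i|^2\le C\sqrt{a_i}.\tag{3}$$

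**Proof.** By (1), $a_i=\mathbb E[\operatorname{sgn}(m_i+u_i)h(v_i)]$. Averaging over $u_i\mapsto-u_i$ gives the identity in (2). If $\xi_i,\xi_i',\xi_i''$ lie in one cell, then $h(u_i)h(v_i)=1$, which gives the inequality.

By Cauchy–Schwarz, for every $j$,
$$\sum_kp_kp_{k+j}\le\sum_kp_k^2\le\Big(\sum_kp_k^3\Big)^{1/2}\le\sqrt{a_i}.$$
The event $|u_i-t|\le sm_i$ allows at most $4s+3$ values for the difference of the cell indices of $\xi_i''$ and $\xi_i'$. This proves the first part of (3).

Since $|\varphi_i|^2$ is the characteristic function of $u_i$,
$$m_i\int_{\mathbb R}|\varphi_i(t)|^2e^{-m_i^2t^2/2}\,dt=\sqrt{2\pi}\;\mathbb E\,e^{-u_i^2/(2m_i^2)}.$$
Covering the line by intervals of length $2m_i$ and using the first part bounds the right side by $C\sqrt{a_i}$. ∎

The next statement says that a decision boundary, even when displaced by the other coordinates, rarely falls where the noise is concentrated.

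**Proposition 3.2.** *Let $m_i>0$, $g\in\mathbb R$ and $s\ge1$. Let $w_i$ be either $u_i$ or $u_i+m_i$, and put*
$$W=\mathbf 1_{\{w_i\ne0\}}\;\mathbb P\big(|w_iv_i+g|\le sm_i|w_i|\ \big|\ \xi_i',\xi_i''\big).$$
*Then $\mathbb EW^2\le Cs^2a_i$.*

**Proof.** For $w_i\neq0$ the event is $|\xi_i-\tau|\le sm_i/2$, where $\tau=\frac12(\xi_i'+\xi_i''-g/w_i)$. We have
$$\frac{\partial\tau}{\partial\xi_i''}=\frac12\Big(1+\frac g{w_i^2}\Big),\qquad\frac{\partial\tau}{\partial\xi_i'}=\frac12\Big(1-\frac g{w_i^2}\Big).$$
Suppose $g\ge0$. For $g<0$, exchange the roles of $\xi_i'$ and $\xi_i''$ in what follows.

Fix $\xi_i'$ and restrict $\xi_i''$ to one of the half-lines $\{w_i>0\}$, $\{w_i<0\}$. There $\tau$ increases with slope at least $1/2$. The preimages $J_k$ of the cells $I_k$ are thus disjoint intervals of length at most $m_i$, and each meets at most three cells. Hence
$$\sum_k\mu_i(J_k)^3\le9\sum_{k,l}\mu_i(J_k\cap I_l)^3\le9\sum_lp_l^3\le9a_i .$$
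On $J_k$ we have $W\le P_k:=\sum_{|l-k|\le s+1}p_l$. The triangle inequality in $\ell^3$ gives $\|P\|_3\le5s\,a_i^{1/3}$. By Hölder's inequality,
$$\sum_k\mu_i(J_k)P_k^2\le(9a_i)^{1/3}\,(5s)^2a_i^{2/3}.$$
Add the two half-lines and integrate over $\xi_i'$. ∎

We can now bound the probability of a near tie in any dimension.

**Proposition 3.3.** *Let $m\ne0$, and let $w$ be either $u$ or $u+m$. Then*
$$\mathbb P\Big(|\langle w,v\rangle|\le4\big(\|m\|^2+|\langle m,u\rangle|\big)\Big)\le C\sqrt A .$$

**Proof.** Put $S=\|m\|^2$ and $\lambda=(\sum_im_i^2w_i^2)^{1/2}$.

*Step 1: reduction to the scale $\lambda$.* If $\lambda\le S$, Cauchy–Schwarz gives
$$\sum_{i:\,m_i>0}\frac{m_i^2}{S}\cdot\frac{\sqrt{a_i}\,|w_i|}{m_i}\le\frac{\lambda\sqrt A}{S}\le\sqrt A .$$
The indices with $|w_i|\le2m_i\sqrt{A/a_i}$ then carry at least half of the weights $m_i^2/S$. By (3), each index has this property with probability at most $14\sqrt A$. Markov's inequality gives $\mathbb P(\lambda\le S)\le28\sqrt A$.

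Let $\lambda_0=(\sum_im_i^2u_i^2)^{1/2}$ and $Z=\langle m,u\rangle/\lambda_0$, with $Z=0$ if $\lambda_0=0$. The $u_i$ are independent and symmetric. Conditioning on their absolute values and applying Hoeffding's inequality gives $\mathbb P(|Z|>t)\le2e^{-t^2/2}$.

If $\lambda>S$, then $\lambda_0\le\lambda+S\le2\lambda$, and therefore
$$4\big(S+|\langle m,u\rangle|\big)\le K\lambda,\qquad K:=\lceil4+8|Z|\rceil .$$
It remains to bound the probability of
$$F=\{\lambda>0,\ |\langle w,v\rangle|\le K\lambda\}.$$
For $\lambda>0$ put $\theta_i=m_i^2w_i^2/\lambda^2$, so that $\sum_i\theta_i=1$. The quantities $\lambda$, $K$ and $\theta_i$ depend only on $\xi',\xi''$.

*Step 2: no coordinate dominates.* Fix $\xi',\xi''$ such that $\lambda>0$ and all $\theta_i\le1/2$. On $F$, the sum $\langle w,\xi\rangle$ lies in a fixed interval of length $K\lambda$.

Esseen's inequality [9] states that a random variable with characteristic function $\varphi$ lies in a given interval of length $\lambda$ with probability at most $C\lambda\int_{-1/\lambda}^{1/\lambda}|\varphi|$. Together with Hölder's inequality it yields
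$$\mathbb P(F\mid\xi',\xi'')\le CK\prod_{i:\,\theta_i>0}\Big(\lambda\int_{-1/\lambda}^{1/\lambda}|\varphi_i(w_it)|^{1/\theta_i}\,dt\Big)^{\theta_i}.$$
We have $1/\theta_i\ge2$ and $|w_i|/\lambda\le1/m_i$. By (3), the expression in parentheses is therefore at most
$$\frac{C\lambda\sqrt{a_i}}{m_i|w_i|}=C\sqrt{a_i/\theta_i}.$$
The weighted inequality of arithmetic and geometric means now gives
$$\mathbb P(F\mid\xi',\xi'')\le CK\sum_i\sqrt{\theta_ia_i}\le CK\sqrt A .$$
As $\mathbb EK\le C$, this case contributes at most $C\sqrt A$.

*Step 3: one coordinate dominates.* The events $E_{i,s}=\{\lambda>0,\ \theta_i>1/2,\ K=s\}$ are pairwise disjoint. On $F\cap E_{i,s}$,
$$|w_iv_i+g_i|\le2sm_i|w_i|,\qquad g_i:=\sum_{j\ne i}w_jv_j .$$
The variable $g_i$ is independent of $(\xi_i,\xi_i',\xi_i'')$, so Proposition 3.2 applies conditionally on $g_i$. Integrating first over $\xi_i$, on which $E_{i,s}$ does not depend, and then using Cauchy–Schwarz, we get
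$$\mathbb P(F\cap E_{i,s})\le Cs\sqrt{a_i\,\mathbb P(E_{i,s})}.$$
A second application of Cauchy–Schwarz and the Gaussian tail of $K$ give
$$\sum_{s,i}\mathbb P(F\cap E_{i,s})\le C\sqrt A\sum_ss\sqrt{\mathbb P(K=s)}\le C\sqrt A .\qquad∎$$

For a set $B$ of coordinates, let $P_B$ and $Q_B$ be the laws of its report when the test word has class 1 and class 2, respectively.

**Proposition 3.4.**

*(a) The total variation distance between $P_B$ and $Q_B$ is at most $Cn^2\sqrt{A_B}$.*

*(b) There are $\alpha_n,\beta_n>0$ with the following property. If $0<A_B\le\alpha_n$, then under either class each of the $\binom{2n}n$ possible reports occurs, with no tie between words of different classes, with probability at least $\beta_n$.*

**Proof.** Restrict all vectors to $B$.

(a) If $m=0$, the laws agree. Otherwise use the same noise and the same coin under both classes. The report is determined by the coin and by the signs of the $n^2$ differences (1), one for each pair of words from different classes. With $w=m+u$, the two lines of (1) have the same sign unless
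$$|\langle w,v\rangle|\le|\langle w,m\rangle|\le\|m\|^2+|\langle m,u\rangle| .$$
Apply Proposition 3.3 and a union bound.

(b) Let $\xi^0$ be the noise of the test word and $\xi^1,\dots,\xi^{2n}$ the noise of the dictionary words. Put $t_j=\langle m,\xi^j\rangle$ and $D_j=\|\xi^j-\xi^0\|^2$. Consider the event
$$\Gamma=\{|t_j-t_0|\le2|t_j-t_k|\text{ for all distinct }j,k\ge1\}.$$

A standard halving argument shows that any list of $N=4^n$ real numbers contains $2n+1$ entries satisfying these inequalities. Split the sorted list, of range $\ell$, into a lower and an upper half of equal size. One half has range at most $\ell/2$. Keep that half, and record the extreme entry at the opposite end. The recorded entry is at distance between $\ell/2$ and $\ell$ from every kept entry. After $2n$ rounds, use the recorded entries as $t_1,\dots,t_{2n}$ and the remaining entry as $t_0$. Applying this to $N$ independent copies of $t_0$ and taking a union bound gives $\mathbb P(\Gamma)\ge N^{-2n-1}$.

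Let $\Gamma'$ be the part of $\Gamma$ on which
$$|D_j-D_k|>4\big(\|m\|^2+|t_j-t_k|\big)\quad\text{for all distinct }j,k\ge1 .$$
Each $D_j-D_k$ has the form $\langle u,v\rangle$ with $u=\xi^k-\xi^j$. By Proposition 3.3 with $w=u$, we have $\mathbb P(\Gamma')\ge\frac12N^{-2n-1}$ if $\alpha_n$ is small enough.

Now take a word $k$ from the class of the test word and a word $j$ from the other class. Their squared distances to the test word are $D_k$ and $D_j\pm2(t_j-t_0)+\|m\|^2$. On $\Gamma'$ these are strictly ordered in the same way as $D_k$ and $D_j$. The event $\Gamma'$ is invariant under permutations of $\xi^1,\dots,\xi^{2n}$, so on it all orders of $D_1,\dots,D_{2n}$ are equally likely. Thus $\beta_n=\frac12N^{-2n-1}/(2n)!$ works. ∎

Together these propositions give the lower bound.

**Theorem 3.5.** *For every $n$ there is $C_n\ge1$ such that, for all $d$, $m$ and $\mu_1,\dots,\mu_d$, every segmentation rule satisfies*
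$$4e(1-e)\ \ge\ \prod_{i=1}^d(2e_i)^{C_n}.$$
*In particular $\delta^2\le C_nA$. If all $a_i\le1/2$, then also $e\ge\frac14\exp(-2C_nA)$.*

**Proof.** We may assume that all $a_i<1$. For a segment $B$ put
$$\rho_B=\sum_\omega\sqrt{P_B(\omega)Q_B(\omega)},\qquad H_B=-\sum_{i\in B}\log(1-a_i)\ \ge A_B .$$
Le Cam's inequality [10, Section 2.4] states that two laws with affinity $\rho$ have total variation distance at most $\sqrt{1-\rho^2}$. Affinities multiply over independent reports. Hence
$$4e(1-e)=1-\delta^2\ge\prod_B\rho_B^2 ,$$
and it suffices to prove $\rho_B\ge\exp(-C_nH_B)$.

*Segments with $A_B\le\alpha_n$.* If $A_B=0$, then $\rho_B=1$. Otherwise Proposition 3.4 gives $\rho_B\ge\beta_n$ and
$$1-\rho_B=\frac12\sum_\omega\frac{(P_B(\omega)-Q_B(\omega))^2}{\big(\sqrt{P_B(\omega)}+\sqrt{Q_B(\omega)}\big)^2}\le\frac{Cn^4A_B}{\beta_n}.$$
Thus $-\log\rho_B\le(1-\rho_B)/\rho_B\le C_nA_B$.

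*Segments with $A_B>\alpha_n$.* We cut $B$ into pieces. Each coordinate with $a_i>\alpha_n/2$ is a piece on its own. The other coordinates are packed greedily into groups $G$ with $A_G\le\alpha_n$, all but at most one of which have $A_G\ge\alpha_n/2$. There are at most $3A_B/\alpha_n$ pieces.

Call a piece *won* if, on that piece, every word of class 2 is at least as close to the test word as every word of class 1. Under either class, a group is won with probability at least $\beta_n$. This follows from Proposition 3.4(b) if $A_G>0$, and from exchangeability if $A_G=0$.

For a coordinate with $a_i>\alpha_n/2$, put $q=\mathbb P(\xi_i-\xi_i'\ge m_i/2)$. If the pairwise distances of $\xi_i,\xi'_i,\xi''_i$ are all below $m_i/2$, then $h(u_i)h(v_i)=1$. So (2) gives $1-a_i\le6q$.

By Jensen's inequality, with probability at least $q^{2n}$ the test noise in this coordinate exceeds all $2n$ dictionary noises by at least $m_i/2$. Given this, with probability at least $4^{-n}$ every noise of class 2 is at least as large as every noise of class 1. Then $u_i\ge0$ and $v_i\ge m_i$ for every pair from different classes, and both lines of (1) are nonnegative. So under either class this coordinate is won with probability at least $((1-a_i)/12)^{2n}$.

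The pieces are independent and squared distances add. If all pieces are won and the coin favors class 2, the report of $B$ is $(2,\dots,2,1,\dots,1)$. This report alone shows that
$$\rho_B\ge\tfrac12\big(12^{-2n}\beta_n\big)^{3A_B/\alpha_n}e^{-2nH_B}\ge e^{-C_nH_B},$$
where we used $H_B\ge A_B>\alpha_n$.

The last two claims follow from $\prod_i(1-a_i)^{C_n}\ge1-C_nA$ and from $1-a\ge e^{-2a}$ on $[0,1/2]$. ∎

**Remark 3.6.** The constant $C_n$ obtained above is very large. For rules that use only the first label of each report, such as the rule of [1], one has the polynomial bound $\delta^2\le Cn^5A$.

To see this, consider a segment $B$ on which $m\ne0$. With probability at least $1/(2n+1)$ we have $t_0\le t_j$ for all $j$. On this event the shift by $m$ moves every word of class 2 away from a test word of class 1. By exchangeability, the vote is then correct with conditional probability at least $1/2$. The same holds for class 2 on the event that $t_0\ge t_j$ for all $j$. Each value of the vote thus has probability at least $1/(4n+2)$ under one of the classes. By Proposition 3.4(a), the affinity of the two laws of the vote is at least $1-Cn^5A_B$, and Le Cam's inequality finishes the argument.

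### 3.2. When the coordinatewise vote catches up

Let $T$ be the number of coordinates that vote for class 2 when each uses one word per class. The *coordinatewise vote with threshold $t$* chooses class 2 if $T>t$. The *majority* uses $t=d/2$ and breaks a tie by a fair coin.

**Proposition 3.7.**

*(a) Let $V_1,\dots,V_r$ be independent random signs with nonnegative means whose sum is $b$. Then*
$$\kappa\min(1,b/\sqrt r)\le\mathbb E\operatorname{sgn}\sum_jV_j\le Cb/\sqrt r .$$

*(b) The coordinatewise vote with a suitable threshold has advantage at least $\kappa\min(1,A/\sqrt d)$. If all $\mu_i$ are symmetric, the majority has this property.*

**Proof.** (a) Generate $V_j$ by forcing it to be $1$ with probability $\mathbb EV_j$ and tossing a fair coin otherwise. Let $N$ be the number of forced signs and $R$ the sum of the others. Given $N=0$, the expected sign is $0$. Given $N\ge1$, it lies between $\frac12\mathbb P(|R|\le N\mid N)$ and $\mathbb P(|R|\le N\mid N)$. By the usual binomial estimates, this is of order $\min(1,N/\sqrt r)$. The upper bound follows. For the lower bound, Cauchy–Schwarz and $\mathbb EN^2\le b+b^2$ give
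$$\mathbb E\frac N{\sqrt r+N}\ge\frac{b}{\sqrt r+1+b}.$$

(b) The symmetric case follows from (a). In general, coordinate $i$ votes for class 2 with a probability that is larger by $a_i\ge0$ under class 2 than under class 1. Couple the votes monotonically, independently over $i$, to obtain counts $T_1\le T_2$.

Let $I$ be the interval with center $\mathbb ET_1$ and radius $A+1+\sqrt d$. Given that the two votes of coordinate $i$ differ, Chebyshev's inequality shows that $T_1,T_2\in I$ with probability at least $1/2$. Hence
$$\sum_{t\in I\cap\mathbb Z}\mathbb P(T_1\le t<T_2)\ge\mathbb E\big[(T_2-T_1)\mathbf 1_{\{T_1,T_2\in I\}}\big]\ge A/2 .$$
The summand is the advantage of the threshold $t$, and there are at most $2A+2\sqrt d+3$ summands. ∎

**Theorem 3.8.** *Suppose that some segmentation rule with $n$ words per class has advantage $\delta>0$ in dimension $d$.*

*(a) The coordinatewise vote with a suitable threshold has advantage at least $\kappa_n\delta^2/\sqrt d$.*

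*(b) On the concatenation of $r$ independent copies of the model, the coordinatewise vote with a suitable threshold has error at most $\exp(-\kappa_nr\delta^4/d)$.*

*For symmetric noise, both statements hold for the majority.*

**Proof.** Theorem 3.5 gives $A\ge\delta^2/C_n$, so (a) follows from Proposition 3.7(b). In (b), the means of $T$ under the two classes differ by $rA$. Place the threshold halfway between them, which for symmetric noise is at $rd/2$. Hoeffding's inequality bounds the error by $\exp(-rA^2/(2d))$. ∎

For fixed $\delta$ and $n$, dimension $rd=O(d^2)$ therefore suffices for the coordinatewise vote to reach any fixed accuracy.

**Remark 3.9.** For skewed noise the threshold must be adjusted. Let all $m_i=1$, and let the noise be $0$ with probability $1/4$ and uniform on $[0,N]$ otherwise. As $N\to\infty$, the vote of a coordinate becomes fair unless both dictionary noises vanish. A test word of class 1 thus receives a correct vote with probability tending to $\frac12-\frac1{64}$. For large fixed $N$, the majority misclassifies such a word with probability tending to one as $d\to\infty$. The Euclidean rule, in contrast, is consistent by the law of large numbers.

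**Remark 3.10.** In the model of [1], $m$ has a $1$ in every $l$-th coordinate and is zero elsewhere, with $l\to\infty$. Each noise coordinate is nonzero with probability $p\ll1/l$. One segment of length $l$ is already correct with probability at least $(1-p)^{3l}\to1$.

In the coordinatewise vote, $d/l$ votes are correct with probability at least $(1-p)^3$, and the others are fair. The margin has mean $(1-o(1))d/l$ and variance $(1-o(1))d$. By the central limit theorem, the error tends to $0$ if $d\gg l^2$ and to $1/2$ if $d\ll l^2$.

The extended version of [1] asserts failure for $l\le d^{1/4}$ (Proposition 3.3 and Theorem 3.7 there). That hypothesis should read $l\gg\sqrt d$: the exceptional set in its proof has at least $d/l$ elements, not at most $d^{1/3}$. After this correction the model gives a quadratic gap, which is optimal by Theorem 3.8.

### 3.3. When segmentation helps the most

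In the model of [1], a few coordinates have $a_i$ close to $1$, so that model says nothing about the square root in Theorem 3.5. We now make all coordinates equally weak, with advantage $a$, and give a *pair* of coordinates an advantage of order $\sqrt a$.

Let $m=(1,\dots,1)$ and $n=1$. Take independent random variables $X$, $Y$, $J$, uniform on $\{0,\pm1,\pm6\}$, on $\{-M,\dots,M\}$ and on $[-10^{-3},10^{-3}]$, respectively. Let $f(1)=-1$, $f(-1)=1$ and $f=0$ elsewhere. For $\varepsilon=\pm1/50$ and a large number $L$, let $\mu^\pm$ be the law of
$$LX+\varepsilon f(X)+25MY+J .$$
Both laws are symmetric and have a compactly supported density, so ties play no role. The construction rests on the identity $5^2+5^2=1^2+7^2$. It creates near ties in two dimensions that have no counterpart in one, and $\varepsilon$ decides how they are resolved.

**Proposition 3.11.** *Let $M\ge M_0$ and $L\ge L_0(M)$, and let the noise be i.i.d. with law $\mu^\pm$. Then every coordinate has advantage $a=(10M+5)^{-2}$. The advantage $b^\pm$ of the nearest neighbor rule on two coordinates satisfies*
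$$b^+\ge\kappa\sqrt a,\qquad b^-\le-\kappa\sqrt a .$$

**Proof.** For large $L$, the noise is spread evenly over $10M+5$ intervals of length $0.002$, at mutual distances larger than $2$. If $h(u_i)h(v_i)\ne0$, then $\xi_i,\xi'_i,\xi''_i$ are within distance $1$ of each other. Hence $h(u_i)h(v_i)$ is the indicator that all three lie in the same interval, and (2) gives the value of $a$.

Now work in $\mathbb R^2$. By symmetry of the noise, $b^\pm=\mathbb E\operatorname{sgn}\Delta$, where
$$\Delta=\|m+\xi''-\xi\|^2-\|\xi'-\xi\|^2 .$$
Write $X,X',X''\in\mathbb Z^2$ for the $X$-parts of $\xi,\xi',\xi''$, and similarly for $Y$ and $J$. Put $r=X''-X$ and $s=X'-X$. Expanding in $L$ gives
$$\Delta=L^2\big(\|r\|^2-\|s\|^2\big)+2L\big(25M\Lambda+r_1+r_2+\varepsilon G+\Theta\big)+\Delta_0 .$$
Here $\Delta_0$ does not depend on $L$, and
$$\Lambda=\langle r,Y''-Y\rangle-\langle s,Y'-Y\rangle\in\mathbb Z .$$
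The terms $\Theta$ and $G$ are given by the same formula, with $Y$ replaced by $J$ and by $f(X)$, respectively.

For $x,x'\in\{0,\pm1,\pm6\}$, the product $(x'-x)(f(x')-f(x))$ depends only on $|x'-x|$. Call it $\psi(|x'-x|)$. Its values are:

| distance | 0 | 1 | 2 | 5 | 6 | 7 | 12 |
|---|---|---|---|---|---|---|---|
| $\psi$ | 0 | −1 | −4 | 5 | 0 | −7 | 0 |

Thus $G=\sum_{i=1}^2\big(\psi(|r_i|)-\psi(|s_i|)\big)$, and
$$|\varepsilon G|\le0.48,\qquad|\Theta|<0.1,\qquad|r_1+r_2|\le24 .$$

Fix $M$ and let $L\to\infty$. The sign of $\Delta$ converges to the sign of its first nonzero coefficient. By bounded convergence, we can compute the limit of $b^\pm$ in three cases.

*Case 1: $\|r\|\ne\|s\|$.* The contribution is zero, by exchanging $X'$ and $X''$.

*Case 2: $r=s=0$.* Then $\Delta$ differs from $625M^2(\|Y''-Y\|^2-\|Y'-Y\|^2)$ by at most $210M^2$. The outcomes with $\|Y''-Y\|\ne\|Y'-Y\|$ cancel when $Y'$ and $Y''$ are exchanged. By the divisor bound for sums of two squares, a circle of radius at most $3M$ around a lattice point contains $O(M^{1/2})$ lattice points. The remaining outcomes therefore have probability $O(M^{-3/2})$.

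*Case 3: $\|r\|=\|s\|\ne0$.* Given the other variables, $\Theta$ has a symmetric density, so the coefficient of $L$ is almost surely nonzero.

- If $\Lambda\ne0$, its sign is that of $\Lambda$. These outcomes cancel when $Y,Y',Y''$ are negated.
- If $\Lambda=0$ and $r_1+r_2\ne0$, its sign is that of $r_1+r_2$. These outcomes cancel when $X,X',X''$ are negated.
- If $\Lambda=0$ and $r_1+r_2=0$, then $s_1^2+s_2^2=2r_1^2$. The distances in the table allow only two possibilities. If $|s_1|=|s_2|=|r_1|$, then $G=0$ and the sign is that of $\Theta$, which has mean zero. Otherwise $|r_1|=|r_2|=5$ and $\{|s_1|,|s_2|\}=\{1,7\}$. Then $G=18$, so $|\varepsilon G|=0.36>|\Theta|$ and the sign is that of $\varepsilon$.

Let $E$ be this last event. We have proved that
$$\lim_{L\to\infty}b^\pm=\pm\mathbb P(E)+O(M^{-3/2}).$$

To bound $\mathbb P(E)$ from below, take $X=(1,-1)$, $X'=(0,6)$ and $X''=(6,-6)$, which has probability $5^{-6}$. Then $r=(5,-5)$, $s=(-1,7)$ and
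$$\Lambda=Y_1'-7Y_2'+5Y_1''-5Y_2''-6Y_1+12Y_2 .$$
With probability at least $\kappa$, the five variables other than $Y_1'$ are at most $M/35$ in absolute value. In that case exactly one of the $2M+1$ values of $Y_1'$ gives $\Lambda=0$. Hence $\mathbb P(E)\ge\kappa/M$. Choose first $M$ and then $L$ large. ∎

Write $\delta_c$ for the advantage of the majority over $c$ segments of equal length.

**Theorem 3.12.** *Let $M\ge M_0$ and $a=(10M+5)^{-2}$, and let $L$ be sufficiently large in terms of $M$. For both laws $\mu^\pm$ and every even $d$, we have $A=ad$ and*
$$0\le\delta_d\le Ca\sqrt d,\qquad|\delta_1|\le C\big(a\sqrt d+d^{-1/2}\big).$$
*For $\mu^+$, segments of length two satisfy*
$$\delta_{d/2}\ge\kappa\min(1,\sqrt A)\qquad\text{and}\qquad\delta_{d/2}\ge1-2e^{-\kappa A}.$$
*For $\mu^-$, the same two bounds hold for $-\delta_{d/2}$.*

**Proof.** The bounds on $\delta_d$ and $\delta_{d/2}$ follow from Propositions 3.7(a) and 3.11 and Hoeffding's inequality.

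The Euclidean rule is correct on class 1 when the sum of the i.i.d. terms $(1+\xi_i''-\xi_i)^2-(\xi_i'-\xi_i)^2$ is positive. These terms have mean $1$. For large $L$ they are bounded by $CL^2$ and have variance at least $\kappa L^4$. The Berry–Esseen theorem gives $|\delta_1|\le C(\sqrt d/L^2+d^{-1/2})$. Take $L^2\ge1/a$. ∎

With $\mu^+$, the advantage is of order $\min(1,\sqrt A)$ and the error is at most $e^{-\kappa A}$. Both consequences of Theorem 3.5 are therefore sharp up to constants. Choosing $a$ of order $\delta^2/d$ shows the same for the majority in Theorem 3.8(a), for all $\delta\in(0,1]$ and even $d$. Sharpness extends to every fixed $n$, because a rule can select one position of each class at random in a report and so simulate $n=1$.

In the range $a^{-1}\ll d\ll a^{-2}$, the errors for $c=1$ and $c=d$ both tend to $1/2$, while the error for $c=d/2$ tends to $0$. This is the phenomenon sought in [1], obtained with base vectors that differ in every coordinate and without rare outliers.

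With $\mu^-$ the effect is reversed. Fix $M$ and $L$ and let $d\to\infty$. By the law of large numbers, the errors for $c=1$ and $c=d$ tend to $0$. Yet the error for $c=d/2$ tends to $1$. This also complements the example of [6]. By (2), the nearest neighbor rule with one word per class beats chance for any two distinct translates of a law on the line. By Proposition 3.11, this fails in the plane, even for symmetric i.i.d. noise.

## 4. Conclusion

For two base vectors with independent noise and a dictionary of fixed size, the single coordinates limit every rule built from nearest neighbor reports on disjoint segments. The advantage of such a rule is at most a constant times the square root of the sum of the single-coordinate advantages. Segmentation therefore reduces the dimension needed by a thresholded coordinatewise vote at most quadratically, and segments of length two can already achieve this.

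We have not determined the best dependence on the dictionary size $n$. Overlapping segments and partitions learned from the data also remain open, since their reports need not be independent.

## References

[1] V. Gripon, G. B. Hacene, M. Löwe and F. Vermet, "Improving accuracy of nonparametric transfer learning via vector segmentation," arXiv:1710.08637, 2017.

[2] T. K. Ho, "Nearest neighbors in random subspaces," in *Advances in Pattern Recognition*, Springer, 1998.

[3] S. D. Bay, "Combining nearest neighbor classifiers through multiple feature subsets," in *Proc. ICML*, 1998.

[4] Y.-B. Chan and P. Hall, "Robust nearest-neighbor methods for classifying high-dimensional data," *Ann. Statist.*, vol. 37, pp. 3186–3203, 2009.

[5] P. Hall, D. M. Titterington and J.-H. Xue, "Median-based classifiers for high-dimensional data," *J. Amer. Statist. Assoc.*, vol. 104, pp. 1597–1608, 2009.

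[6] K. Bleakley and A. Ramdas, "Extreme classification: beating chance with one training example from each class," arXiv:2609.20897, 2026.

[7] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high dimensional distributions," arXiv:1402.4492, 2014.

[8] M. Krishnapur and S. Sarkar, "A relative anti-concentration inequality," arXiv:1612.09045, 2016.

[9] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, pp. 210–216, 1966.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
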